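# The recovery limit of polynomial decoders with sub-matrix inversions for large Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding algorithms become much cheaper when their sub-matrix inversions are dropped. This article bounds the accuracy that inversions, and polynomial processing of very high degree, could buy back. The matrix is Gaussian, the signal has i.i.d. entries with a finite exponential moment, and the noise is Gaussian or absent. When the number of measurements is proportional to the dimension $N$, no polynomial decoder of degree $o(N)$ has asymptotically smaller mean squared error than Bayes approximate message passing. When the sparsity $s$ is sublinear and there are of order $s\log(N/s)$ measurements, no polynomial decoder of degree $o(s)$ improves on the limiting error of an inversion-free hard thresholding iteration. Both comparisons hold for all but countably many sampling rates. They remain true if the decoder also uses the exact inverse Gram matrices of any number of sub-matrices that are not nearly square, under an exponential bound on their coefficients. The lower bounds come from one non-asymptotic inequality, proved by induction on the degree.

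## I. Introduction

In compressive sensing a sparse vector $x\in\mathbb R^N$ is to be found from

$$y=Ax+e, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known and $e$ is noise.

A search over all supports is out of reach for large systems. Practical methods include basis pursuit [1], iterative hard thresholding [2], hard thresholding pursuit [3], and null space tuning with hard thresholding and feedback (NST+HT+FB) [4]. The last two invert a sub-matrix at each step. Song, Li and Han [5] studied a suboptimal feedback, in which this inverse is replaced by a scalar. In their experiments, with $M$ and the sparsity proportional to $N$, it was about as accurate as the exact methods. This raises the question of whether a more elaborate use of inversions could outperform the best inversion-free iteration.

The natural benchmark is approximate message passing (AMP) [6], whose error is given by a scalar recursion called state evolution [7]. Even with Bayes-optimal denoisers, AMP needs more measurements than exhaustive search [8]. It is conjectured to be optimal among efficient algorithms [9, Conjecture 1.1]. Its optimality is known against a large class of convex penalties [9] and against first order methods with a fixed number of iterations [10], [11].

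A standard model of computation that does not limit access to the matrix is that of low-degree polynomials [12]. For rank-one matrix estimation, Montanari and Wein [13] proved that AMP is optimal among polynomials of constant degree. Li [14] treated growing degrees, and Fu, Jones, Sohn and Wein [15] reached degree sublinear in the dimension. These are the closest earlier results. They concern a signal added to a noise matrix, and none of them is used below.

For model (1) with $s=o(N)$ binary nonzero entries, Gamarnik and Zadik [16] gave geometric evidence of a barrier at order $s\log(N/s)$ measurements. Bandeira et al. [17] proved a low-degree bound for a related testing problem. It reaches $2s\log(N/s)$ only when $\log s/\log N$ tends to zero.

The aim of this article is a sharp lower bound for the estimation problem (1), with Gaussian $A$, i.i.d. signal entries, and Gaussian or zero noise. We prove that the state evolution error cannot be beaten by a fixed margin in two settings:

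- by polynomials of degree $cN$, when $M$ is proportional to $N$;
- by polynomials of degree $cs$, when $1\ll s\ll N$ and $M$ is proportional to $s\log(N/s)$.

Here $c>0$ depends on the margin and the model. The polynomials may also involve any number of exact inverses, subject to Definition 2.1. To our knowledge, both bounds are new even without inverses. They are bounds in mean square for this class of decoders, and they do not prove the conjecture about all efficient algorithms.

The following notation is used. $A_T$ is the sub-matrix with columns in $T$, $a_i$ is the $i$th column, and $S$ is the support of $x$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and for the size of a set, and $\|\cdot\|_{\rm op}$ for the operator norm. For random $V$, put $\|V\|_r=(\mathbb E|V|^r)^{1/r}$ and $\|V\|=\|V\|_2$. The letter $Z$ denotes an independent standard normal variable.

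## II. Preliminary results

This section fixes the model and the decoders, and collects three lemmas.

### A. Problem statements

The entries of $A$ are $\mathcal N(0,1/M)$, those of $x$ have law $\pi$, and $e=\sigma_Nw$ with $w$ standard Gaussian. All these variables are independent, and $X$ denotes a variable with law $\pi$. Fix $\alpha>0$ and $\sigma\ge0$. Two limits $N\to\infty$ are considered.

**(L) Linear sparsity.** The law $\pi$ is fixed and has a finite exponential moment, $\sigma_N=\sigma$, and $M/N\to\alpha$. Put

$$n=N,\qquad R(v)=\mathbb E\big(X-\mathbb E[X\mid X+\sqrt v Z]\big)^2 .$$

**(S) Sublinear sparsity.** Here $\pi=(1-s/N)\delta_0+(s/N)\nu$, with $s\to\infty$ and $s/N\to0$. The law $\nu$ is fixed, has a finite exponential moment and has no atom at $0$. With $\ell=2\log(N/s)$, assume $M/(s\ell)\to\alpha$ and $\ell\sigma_N^2\to\sigma^2$. Put

$$n=s,\qquad R(v)=\int_{t^2\le v}t^2\,\nu(dt).$$

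In both cases $R$ is bounded, nondecreasing and right-continuous. In (L) it is continuous. The state evolution map is

$$\Phi(E)=R(\sigma^2+E/\alpha).$$

It comes from [6], [7] in case (L), and appears in Takeuchi's work [18] in case (S). With $\sup\emptyset=0$, define

$$E_-=\sup\{E\ge0:\Phi(E)>E\},\qquad E_+=\sup\{E\ge0:\Phi(E)\ge E\}.$$

These numbers agree for all but countably many $\alpha$. Indeed, replacing $E$ by $E\alpha'/\alpha$ shows that $E_-(\alpha')\ge(\alpha'/\alpha)E_+(\alpha)$ for $\alpha'<\alpha$. So $E_-=E_+$ wherever the monotone function $E_-(\alpha)$ is continuous.

NST+HT+FB uses two kinds of inverse. They occur in the feedback $(A_T^*A_T)^{-1}A_T^*A_{T^c}$ and in the null space projection $I-A^*(AA^*)^{-1}A$. To include both, fix $\kappa\in(0,1)$ and put

$$W_T=\begin{cases}A_T^*A_T,&1\le|T|\le(1-\kappa)M,\\[2pt] \dfrac{M}{|T|}A_TA_T^*,&|T|\ge M/(1-\kappa).\end{cases}$$

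Sets of these sizes are called *admissible*.

**Definition 2.1.** A *decoder of order $D$* is a finite sum

$$\hat x=p_0(A,y)+\sum_{j\ge1}p_j(A,y)\,\Lambda_j,\qquad \sum_{j\ge1}\|p_j\|_4\le2^D .$$

Each $p_j$ is an $\mathbb R^N$-valued polynomial of degree at most $D$ in the entries of $(A,y)$. Each $\Lambda_j$ is a product of at most $D$ entries of matrices $W_T^{-1}$. The sets $T$ are deterministic and admissible, and may differ from factor to factor.

The number of terms and the coefficients of $p_0$ are unrestricted, and all coefficients may depend on the model parameters. Thus every polynomial of degree $D$ is included. So is an average of least squares solutions over all supports of a given admissible size, with polynomial weights obeying the bound. A discontinuous choice of $T$ from the data is not included.

### B. Properties characterized via the degree

For a polynomial $p$ of a standard Gaussian vector, the Hermite expansion gives

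$$\mathbb Ep^2=\sum_{l\ge0}\frac{|\mathbb E\nabla^lp|^2}{l!}. \tag{2}$$

**Lemma 2.2.** Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors of the same dimension. If $p,f_1,\dots,f_M$ are polynomials of degree at most $d$ in all these variables, then

$$\sum_j\|\nabla_{\xi_j}p\|^2\le d\|p\|^2,\qquad \Big\|\sum_j\nabla_{\xi_j}f_j\Big\|^2\le(M+d)\sum_j\|f_j\|^2 .$$

**Proof.** The first bound follows by applying (2) to $p$ and to its partial derivatives.

For the second, let $V=\sum_j\nabla_{\xi_j}f_j$. Let $J_j$ be the Jacobian of $V$ with respect to $\xi_j$, and put $U_j=\langle\xi_j,V\rangle-\operatorname{tr}J_j$. Gaussian integration by parts gives

$$\|V\|^2=\sum_j\mathbb Ef_jU_j,\qquad \mathbb EU_j^2=\|V\|^2+\mathbb E\operatorname{tr}(J_j^2).$$

The latter identity is the second order Stein formula [19]. Since $\operatorname{tr}(J_j^2)\le|J_j|^2$, the first bound yields $\sum_j\mathbb EU_j^2\le(M+d)\|V\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

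**Lemma 2.3.** Let $q$ be a polynomial of degree at most $d$ in $(A,y)$, and let $\mathbb E_i$ integrate out the pair $(x_i,a_i)$. Then

$$\sum_i\|q-\mathbb E_iq\|^2\le d\|q\|^2 .$$

**Proof.** Substitute $y=\sum_ix_ia_i+e$ and condition on $e$. Then $q$ is a sum of terms, each involving at most $d$ of the independent pairs $(x_i,a_i)$. Its orthogonal Hoeffding decomposition $q=\sum_Iq_I$ therefore contains only sets with $|I|\le d$. The left side equals $\sum_I|I|\,\|q_I\|^2$. ∎

The suboptimal feedback of [5] replaces $W^{-1}$ by $\lambda^{-1}I$, the first term of a Neumann series. Keeping more terms removes all the inverses from a decoder.

**Lemma 2.4.** There are $C_0,c_0>0$, depending only on $\kappa$, with the following property. If $1\le D\le c_0M$ and $\hat x$ has order $D$, then $\|\hat x-u\|\le1$ for some polynomial $u(A,y)$ of degree at most $C_0D$.

**Proof.** Constants $C$ depend only on $\kappa$, and $c_0$ is small enough that $\kappa M\ge4$. Each $W=W_T$ has the form $\Gamma^*\Gamma/m$, where $\Gamma$ is standard Gaussian with $m\ge M$ rows and at most $(1-\kappa)m$ columns.

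By [20], the singular values of $\Gamma/\sqrt m$ lie in $[\kappa/2-t,\,2+t]$ except with probability $2\exp(-Mt^2/2)$. By [21, Proposition 10.4],

$$\Pr(\|W^{-1}\|_{\rm op}>t^2)\le\big(3/(\kappa t)\big)^{\kappa M}\qquad(t\ge3/\kappa).$$

Integrating these tails gives

$$\mathbb E\|W\|_{\rm op}^r+\mathbb E\|W^{-1}\|_{\rm op}^r\le C^r\qquad(1\le r\le\kappa M/4). \tag{3}$$

Moreover, $B=I-W/6$ satisfies $\|B\|_{\rm op}\le\beta:=1-\kappa^2/96$ except with probability $2\exp(-\kappa^2M/32)$.

In a product $\Lambda$, expand each inverse as $\frac16\sum_kB^k$. Let $\Lambda'$ consist of the terms whose exponents sum to at most $K$. This is a polynomial of degree at most $2K$, made of at most $2^{K+D}$ products. If all the matrices $B$ in $\Lambda$ have norm at most $\beta$, then

$$|\Lambda-\Lambda'|\le\beta^{K/2}(1-\sqrt\beta)^{-D}.$$

If $32(K+D)\le\kappa M$, then (3) and Hölder's inequality give $\|\Lambda\|_8+\|\Lambda'\|_8\le C^{K+D}$. Consequently,

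$$\|\Lambda-\Lambda'\|_4\le\beta^{K/2}C^D+C^{K+D}\big(2D\exp(-\kappa^2M/32)\big)^{1/8}.$$

Take $K$ to be a large multiple of $D$, and then take $c_0$ small. The right side is then at most $2^{-D}$. Hence $u=p_0+\sum_jp_j\Lambda_j'$ satisfies $\|\hat x-u\|\le2^{-D}\sum_{j\ge1}\|p_j\|_4\le1$. ∎

## III. The error analysis of decoders of order $D$

This section proves the lower bound. As in the cavity method of statistical physics, one column is removed at a time. Each removal is paired with a drop of one in the degree.

### A. The main result

The *$m$-column system* is model (1) with $m$ columns and the same $M$, $\pi$ and $\sigma_N$. Polynomials in its data $(A,y)$ are differentiated formally, with $A$ and $y$ as separate variables. Their norms are computed at $y=Ax+e$.

Fix $\mathcal E>0$ and an integer $D$ with $1\le D\le M/16$ and $D<N$. Put

$$\tau=\sigma_N^2+\mathcal E/M,\qquad\theta=(D/M)^{1/4}\le\tfrac12,$$

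and fix $v$ with

$$0<v\le\tau/(1+2\theta). \tag{4}$$

The induction needs a weighted form of the error bound. Say that $\mathrm H(d,m)$ holds if, in the $m$-column system,

$$\|qx-u\|^2\ge\mathcal E\|q\|^2 \tag{5}$$

for every scalar polynomial $q$ and every $\mathbb R^m$-valued polynomial $u$ of degree at most $d$. The first lemma shows that (5) limits how strongly a polynomial of the next degree can respond to $y$.

**Lemma 3.1.** Assume $\mathrm H(d-1,m)$. Then all polynomials $p$ and $f=(f_1,\dots,f_M)$ of degree at most $d$ in the $m$-column system satisfy

$$\|\nabla_yp\|^2\le\frac d\tau\|p\|^2,\qquad\|\operatorname{div}_yf\|^2\le\frac{M+d}\tau\|f\|^2 .$$

**Proof.** Let $A_{j\cdot}$ be the $j$th row, and put $\xi_j=(\sqrt MA_{j\cdot},w_j)$. For fixed $x$, the data are linear in these standard Gaussian vectors. The chain rule gives

$$\nabla_{\xi_j}p=\Big(M^{-1/2}\big(x\,\partial_{y_j}p+\nabla_{A_{j\cdot}}p\big),\ \sigma_N\partial_{y_j}p\Big).$$

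This vector has the form $(M^{-1/2}(qx-u),\sigma_Nq)$, where $q=\partial_{y_j}p$ and both $q$ and $u$ have degree at most $d-1$. By (5), its squared norm is at least $\tau\|q\|^2$.

The vector $\sum_j\nabla_{\xi_j}f_j$ has the same form, with $q=\operatorname{div}_yf$. Both claims now follow by applying Lemma 2.2 for fixed $x$ and averaging over $x$. ∎

Next, single out a column $i$ of the $m$-column system. Write $a_i=g/\sqrt M$ and $y=y^0+x_ia_i$, and let $A^0$ contain the other columns. Then $(A^0,y^0)$ are the data of an $(m-1)$-column system, independent of $(x_i,g)$. For a polynomial $p$ and a real number $t$, let $p_t(g,A^0,y^0)$ be obtained by substituting $y=y^0+tg/\sqrt M$.

The second lemma replaces $p$ by a function of a single Gaussian observation of $x_i$.

**Lemma 3.2.** Assume $\mathrm H(d-1,m-1)$, where $1\le d\le D$. To each scalar polynomial $p$ of degree at most $d$ one can assign, linearly in $p$, a univariate polynomial $\eta_p$ with coefficients depending only on $(A^0,y^0)$, such that for every real $t$,

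$$\mathbb E_Z\,\eta_p(t+\sqrt vZ)=\mathbb E_gp_t,\qquad\|\eta_p(t+\sqrt vZ)\|^2\le(1+\theta^2)\|p_t\|^2. \tag{6}$$

**Proof.** The function $\bar p(t)=\mathbb E_gp_t$ is a polynomial in $t$. Define

$$\eta_p=\sum_k\frac{(-v/2)^k}{k!}\,\bar p^{(2k)} .$$

This inverts Gaussian smoothing of variance $v$, which gives the first identity. Fix $t$ and write $\bar p(t+h)=\sum_kb_kh^k$. By (2),

$$\|\eta_p(t+\sqrt vZ)\|^2=\sum_kk!\,v^k\|b_k\|^2 . \tag{7}$$

Let $F_l=\mathbb E_g\nabla_g^lp_t$. The entries of this tensor are polynomials of degree at most $d$ in $(A^0,y^0)$. Again by (2),

$$\|p_t\|^2=\sum_l\|F_l\|^2/l!. \tag{8}$$

Put $\partial=M^{-1/2}\nabla_{y^0}$ and $\Delta=\partial\cdot\partial$. Taylor's formula gives $p_{t+h}=\exp(h\,g\cdot\partial)p_t$. For any polynomial $\varphi(g)$ one has

$$\mathbb E\big[\exp(g\cdot z)\varphi(g)\big]=\exp(z\cdot z/2)\sum_l\frac{\langle\mathbb E\nabla^l\varphi,z^{\otimes l}\rangle}{l!}$$

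as an identity of power series in $z$. The components of $h\partial$ commute and act nilpotently on polynomials, so they may be substituted for $z$. It follows that

$$b_k=\sum_{2r+l=k}\frac{\Delta^r(\partial^{\otimes l}\cdot F_l)}{2^r\,r!\,l!},$$

where all $l$ indices of $F_l$ are contracted with $\partial$.

Let $\gamma=(1+\theta^4)/\tau$. For polynomials $f$ and $q$ of degree at most $d$ in the $(m-1)$-column system, Lemma 3.1 gives

$$\|\partial\cdot f\|^2\le\gamma\|f\|^2,\qquad\|\partial q\|^2\le\gamma\theta^4\|q\|^2 .$$

Together these imply $\|\Delta q\|\le\gamma\theta^2\|q\|$. Applying the first to one tensor index at a time gives $\|\partial^{\otimes l}\cdot F_l\|\le\gamma^{l/2}\|F_l\|$. Therefore

$$\|b_k\|\le\sum_{2r+l=k}\frac{(\gamma\theta^2)^r\gamma^{l/2}\|F_l\|}{2^r\,r!\,l!}.$$

Apply the Cauchy–Schwarz inequality with the weights $(\gamma\theta)^{2r}\gamma^l/((2r)!\,l!)$. By the binomial theorem, their sum is at most $(\gamma(1+\theta))^k/k!$. Thus

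$$\|b_k\|^2\le\frac{(\gamma(1+\theta))^k}{k!}\sum_{2r+l=k}\binom{2r}{r}\frac{\theta^{2r}}{4^r}\,\frac{\|F_l\|^2}{l!}.$$

Since $(1+\theta)(1+\theta^4)\le1+2\theta$, condition (4) gives $v\gamma(1+\theta)\le1$. Summing in (7) and using (8), we obtain

$$\|\eta_p(t+\sqrt vZ)\|^2\le(1-\theta^2)^{-1/2}\|p_t\|^2\le(1+\theta^2)\|p_t\|^2 .\qquad∎$$

The two lemmas together perform one step of state evolution. If that step returns the same $\mathcal E$, it can be repeated without any accumulation of error.

**Theorem 3.3.** Let $\pi$ have finite moments of all orders, let $\sigma_N\ge0$, and let $D,\mathcal E,\theta,v$ be as above. Put $Y=X+\sqrt vZ$. For a measurable function $b:\mathbb R\to[0,L]$, put

$$\psi=\min\{|X-\mathbb E[X\mid Y]|,\ b(X)\}.$$

Suppose that

$$\sqrt{(N-D)\,\mathbb E\psi^2}\ \ge\ \sqrt{(1+\theta^2)\mathcal E}+\sqrt{2DL^2+2\theta^2N\,\mathbb Eb(X)^2}. \tag{9}$$

Then $\mathrm H(D,N)$ holds. In particular, $\mathbb E|u(A,y)-x|^2\ge\mathcal E$ for every polynomial $u$ of degree at most $D$.

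**Proof.** We prove $\mathrm H(d,N-D+d)$ for $d=0,\dots,D$. For $d=0$, both $q$ and $u$ are constant. The claim follows from $(N-D)\operatorname{Var}X\ge(N-D)\mathbb E\psi^2\ge\mathcal E$.

Let $d\ge1$ and $m=N-D+d$, and assume $\mathrm H(d-1,m-1)$. Take $q,u$ of degree at most $d$. We may suppose that $\|q\|=1$. Fix a column $i$, and put

$$\bar q_i=\mathbb E_iq,\qquad I_i=\|q-\bar q_i\|^2=1-\|\bar q_i\|^2 .$$

Note that $\bar q_i$ is a function of $(A^0,y^0)$. Take $(X,Y)$ independent of these data.

For each $t$, apply Lemma 3.2 at the point $t$ to the polynomial $tq-u_i$. Integrating over $t\sim\pi$ and using linearity gives

$$(1+\theta^2)\|qx_i-u_i\|^2\ge\|X\eta_q(Y)-\eta_{u_i}(Y)\|^2\ge\|\psi\,\eta_q(Y)\|^2. \tag{10}$$

The last step holds because $X-\mathbb E[X\mid Y]$ has mean zero given $(Y,A^0,y^0)$.

We now compare $\eta_q(Y)$ with $\bar q_i$. By the first part of (6), $\eta_q(t+\sqrt vZ)$ and $q_t$ have the same inner product with $\bar q_i$. The second part then gives

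$$\begin{aligned}\|\eta_q(t+\sqrt vZ)-\bar q_i\|^2&\le\|q_t-\bar q_i\|^2+\theta^2\|q_t\|^2\\&\le2\|q_t-\bar q_i\|^2+2\theta^2 .\end{aligned}$$

Multiply by $b(t)^2$ and integrate over $t$. This yields

$$\|\psi\,(\eta_q(Y)-\bar q_i)\|^2\le2L^2I_i+2\theta^2\,\mathbb Eb(X)^2. \tag{11}$$

Since $\psi$ and $\bar q_i$ are independent, (10) and (11) imply

$$\|\psi\|\sqrt{1-I_i}\le\sqrt{1+\theta^2}\,\|qx_i-u_i\|+\sqrt{2L^2I_i+2\theta^2\,\mathbb Eb(X)^2}.$$

Take Euclidean norms over $i=1,\dots,m$. Lemma 2.3 gives $\sum_iI_i\le d$, and $m-d=N-D$. Hence

$$\sqrt{(N-D)\mathbb E\psi^2}\le\sqrt{1+\theta^2}\,\|qx-u\|+\sqrt{2DL^2+2\theta^2N\,\mathbb Eb(X)^2}.$$

By (9), $\|qx-u\|^2\ge\mathcal E$, which closes the induction. The last assertion is the case $q=1$. ∎

The main result follows by choosing $v$ and $b$.

**Theorem 3.4.** Assume (L) or (S), and fix $\kappa\in(0,1)$. For every $E<E_-$ there is $c>0$ such that, for all large $N$, every decoder $\hat x$ of order at most $cn$ satisfies

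$$\mathbb E|\hat x-x|^2\ge En .$$

**Proof.** We may assume $E\ge0$. By the definition of $E_-$, there are $E_1,E_2,v_0$ with

$$E<E_1<E_2<\Phi(E_1),\qquad\sigma^2+E_1/\alpha<v_0<\sigma^2+E_2/\alpha .$$

We verify (4) and (9) for $\mathcal E=E_2n$ and $D=\lfloor c'n\rfloor$, where $c'>0$ is small.

In case (L), take $v=v_0$. Since $R(v_0)>E_2$, a large constant function $b=L$ gives $\mathbb E\psi^2>E_2$. Also $\theta^4\to c'/\alpha$. Both conditions therefore hold for small $c'$ and large $N$.

In case (S), take $v=v_0/\ell$ and $b(t)=\sqrt{v_0}\,\mathbf 1_{\{t\ne0\}}$. Here $\theta\to0$ and $\ell\tau\to\sigma^2+E_2/\alpha$, so (4) holds. Write $\rho=s/N$. Bayes' formula gives

$$|\mathbb E[X\mid Y]|\le\frac\rho{1-\rho}\int|t|\exp\Big(\frac{2tY-t^2}{2v}\Big)\nu(dt)\le\frac{\rho^{\,1-Y^2/v_0}}{1-\rho}\int|t|\,\nu(dt).$$

Given $X=t$ with $t^2<v_0$, one has $Y\to t$, so this bound tends to zero. By Fatou's lemma,

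$$\liminf\frac{N\,\mathbb E\psi^2}{s}\ge\int_{t^2<v_0}t^2\,\nu(dt)\ge\Phi(E_1)>E_2 .$$

Moreover $D=o(N)$, and the expression under the last root in (9) is $(2c'v_0+o(1))s$. Thus (9) holds for small $c'$.

Finally, choose $c$ so small that Lemma 2.4 applies to order $cn$ and produces a polynomial of degree at most $D$. Theorem 3.3 gives $\|\hat x-x\|\ge\sqrt{E_2n}-1$, which exceeds $\sqrt{En}$ for large $N$. ∎

Section IV shows that $E_+$ is attained without inversions. Combining the two bounds gives the following.

**Corollary 3.5.**

1. Assume (L) and $E_-=E_+$. If $D\to\infty$ and $D=o(N)$, then the infimum of $\mathbb E|\hat x-x|^2/N$ over decoders of order $D$ tends to $E_+$, the limiting error of Bayes AMP. The same holds for polynomials of degree $D$.
2. Assume (L) or (S) with $\sigma=0$, and put $\alpha_c=\sup_{v>0}R(v)/v$. If $\alpha<\alpha_c$, then for some $c>0$ and all large $N$, every decoder of order $cn$ has mean squared error at least $cn$. If $\alpha>\alpha_c$, then for each $\varepsilon>0$ a fixed number of inversion-free iterations reaches squared error $\varepsilon n$ with probability tending to one.
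3. Assume (S) with $\sigma=0$ and nonzero entries in $\{-1,1\}$. The threshold is then $M=2s\log(N/s)$. For $\alpha<1$, every decoder of order $o(s)$ has mean squared error at least $(1-o(1))s$, so it is asymptotically no better than $\hat x=0$.

**Proof.** Part 1 follows from Theorems 3.4 and 4.1. When $\sigma=0$, the substitution $E=\alpha v$ shows that $E_->0$ for $\alpha<\alpha_c$ and $E_+=0$ for $\alpha>\alpha_c$. Part 2 then follows from Theorems 3.4, 4.1 and 4.2. In part 3, $R(v)=\mathbf 1_{\{v\ge1\}}$. Hence $\alpha_c=1$, and $E_-=1$ for $\alpha<1$. ∎

### B. Computational complexity

A decoder in Theorem 3.4 may contain exponentially many inversions. By contrast, the algorithms of Section IV cost $O(MN)$ operations in total at any fixed accuracy.

The obstruction is not a lack of information. The next result also shows that, in case (L), the range of degrees cannot in general be enlarged by more than a logarithmic factor.

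**Proposition 3.6.** Assume (L), with $\sigma=0$ and $\pi$ supported on $\{0,1\}$. For every $\alpha>0$, some polynomial $u$ of degree $O(N\log N)$ satisfies $\|u-x\|\to0$.

**Proof.** Let $a=M/2-1$, and let $\zeta$ be distributed as $\chi^2_M/2$. Let $\mathcal L_j$ be the Laguerre polynomial with parameter $a$, scaled so that $\mathcal L_j(0)=1$. The classical norm and multiplication formulas are

$$\|\mathcal L_j(\zeta)\|^2=\binom{j+a}{j}^{-1},\qquad\mathcal L_K(tz)=\sum_j\binom Kjt^j(1-t)^{K-j}\mathcal L_j(z).$$

Take $K=\lceil32N\log N\rceil$ and

$$u=\sum_{x'\in\{0,1\}^N}x'\,\mathcal L_K\Big(\frac M{2N}|y-Ax'|^2\Big).$$

Condition on $x$. The term $x'=x$ equals $x$. If $x'$ differs from $x$ in $k$ places, the argument has the law of $k\zeta/N$. A binomial variable with parameters $(K,k/N)$ is below $j_k=\lceil16k\log N\rceil$ with probability at most $N^{-4k}$. Hence

$$\|u-x\|\le\sqrt N\sum_{k=1}^N\binom Nk\left[N^{-4k}+\binom{j_k+a}{j_k}^{-1/2}\right].$$

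The terms $N^{-4k}$ contribute $o(1)$. For the others, put $a'=\lfloor a\rfloor$ and distinguish three ranges.

- If $j_k\le a'$, then $\binom{j_k+a}{j_k}\ge2^{j_k}\ge N^{8k}$.
- If $j_k>a'$ and $k\le N/\sqrt{\log N}$, this coefficient is at least $2^{a'}$, while $\binom Nk=\exp(o(N))$.
- For larger $k$, it is at least $(j_k/a')^{a'}$, which grows faster than any exponential in $N$.

Each range contributes $o(1)$. ∎

## IV. Inversion-free algorithms attaining the limit

This section proves the matching upper bounds. The algorithms are of known types, and are included to show that Theorem 3.4 is sharp.

### A. Signals with linear sparsity and a known law

Starting from $\mu^0=0$ and $r^{-1}=0$, the AMP iteration [6] is

$$r^k=y-A\mu^k+\omega_kr^{k-1},\qquad\mu^{k+1}=\varphi_k(\mu^k+A^*r^k), \tag{12}$$

where $\varphi_k$ acts entrywise. Put $E_0=\mathbb EX^2$, $\omega_0=0$, and

$$Y_k=X+\sqrt{\sigma^2+E_k/\alpha}\,Z,\qquad E_{k+1}=\mathbb E(\varphi_k(Y_k)-X)^2,\qquad\omega_{k+1}=\frac{\mathbb E\varphi_k'(Y_k)}\alpha .$$

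We use the following result of Bayati and Montanari [7, Theorems 1 and 2]. Suppose that the $\varphi_k$ are Lipschitz and that each $\omega_k$ is replaced by its empirical version. Then the empirical law of the entries of $(x,\mu^k+A^*r^k)$ converges almost surely, with all moments, to the law of $(X,Y_k)$.

**Theorem 4.1.** Assume (L), and let $E>E_+$. There are a number $k$ and polynomials $\varphi_0,\dots,\varphi_{k-1}$, independent of $N$, such that $|\mu^k-x|^2/N$ converges in probability and in mean to a number below $E$. In particular, $\mu^k$ is a polynomial decoder of bounded degree.

**Proof.** The iterates of $\Phi$ starting at $E_0$ decrease to a fixed point, which is at most $E_+$. Each $Y_j$ has an exponential moment, so polynomials are dense in $L^2$ of its law. Approximate the conditional means $\mathbb E[X\mid Y_j]$ successively. By continuity of $\Phi$, we obtain polynomials for which $E_k<E$ for some $k$. Take the first such $k$.

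Every entry of every iterate up to time $k$ has moments of all orders bounded uniformly in $N$. Entrywise polynomials preserve this property. After multiplication by $A$ or $A^*$, the expected squared length is $O(N)$, and the entries are identically distributed. Their second moments are therefore bounded. They are polynomials of bounded degree in independent variables with all moments finite. For such polynomials each $L^r$ norm is at most a dimension-free multiple of the $L^2$ norm [22, Section 3], which proves the assertion.

Now compare (12) with the iteration of [7] in which $\varphi_j(t)$ is multiplied by $\chi(t/L)$. Here $\chi$ is smooth, compactly supported and equal to one near $0$. The state evolution parameters of that iteration tend to those above as $L\to\infty$.

By induction, the squared distance between corresponding iterates, divided by $N$, tends to zero in probability as first $N\to\infty$ and then $L\to\infty$. For linear steps this follows from $\|A\|_{\rm op}=O(1)$ and convergence of the coefficients $\omega_j$. For nonlinear steps, use

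$$|\varphi_j(t)-\varphi_j(t')|^2\le C|t-t'|\,(1+|t|+|t'|)^C,$$

the Cauchy–Schwarz inequality, and the moment bounds for both iterations. These bounds also make the effect of the cutoff vanish.

Hence $|\mu^k-x|^2/N\to E_k$ in probability. The sequence is bounded in $L^2$, so it also converges in mean. ∎

### B. Signals with sublinear sparsity of unknown level

In case (S), hard thresholding suffices. Fix $\varepsilon>0$, start from $\mu^0=0$, and put

$$\begin{cases}z^k=\mu^k+A^*(y-A\mu^k),\\[2pt] \lambda_k^2=\varepsilon+\dfrac{2\log(N/M)}M\,|y-A\mu^k|^2,\\[6pt] \mu^{k+1}_i=z_i^k\,\mathbf 1_{\{|z_i^k|>\lambda_k\}}.\end{cases} \tag{13}$$

The iteration does not use $s$, $\nu$ or $\sigma$. The idea of setting the threshold from the residual is taken from stagewise orthogonal matching pursuit [23].

**Theorem 4.2.** Assume (S), and let $E>E_+$. For every sufficiently small fixed $\varepsilon$ and every sufficiently large fixed $k$, the iterate (13) satisfies $|\mu^k-x|^2\le Es$ with probability tending to one.

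**Proof.** All limits below are in probability. Since $s=o(M)$ and $\sigma_N\to0$,

$$|S|/s\to1,\qquad\|A_S^*A_S-I\|_{\rm op}\to0,\qquad|A_S^*e|^2=o(s),\qquad|e|^2=(\alpha\sigma^2+o(1))s .$$

A standard Gaussian $m_1\times m_2$ matrix has norm above $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at most $\exp(-t^2/2)$ [20]. A union bound gives

$$\max_{|J|\le2s}\|A_J\|_{\rm op}=O(1). \tag{14}$$

Let $\mathcal V$ be the span of $e$ and the columns of $A_S$. Given $S$, this space is independent of $A_{S^c}$ and has dimension at most $|S|+1$. Fix $\delta\in(0,1)$. Since $\log\binom N{\lfloor\delta s\rfloor}=(1+o(1))\delta s\ell/2$, the same union bound gives

$$|A_J^*r|^2\le(\delta/\alpha+o(1))|r|^2 \tag{15}$$

uniformly over $r\in\mathcal V$ and $J\subset S^c$ with $|J|\le\delta s$.

Define

$$E_0=\int t^2\,\nu(dt),\qquad v_k=\sigma^2+E_k/\alpha+2\varepsilon,\qquad E_{k+1}=R(v_k).$$

We claim that $|\mu^k-x|^2\le(E_k+o(1))s$, and that $\mu^k_{S^c}$ has $o(s)$ nonzero entries and squared length $o(s)$. This holds for $k=0$.

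Assume it for $k$, and put $r=A_S(x-\mu^k)_S+e\in\mathcal V$. By (14), $|y-A\mu^k-r|=o(\sqrt s)$. Together with $2\log(N/M)\sim\ell$, this gives

$$|z_S^k-x_S|^2=o(s),\qquad\lambda_k^2=\varepsilon+\frac{|r|^2}{\alpha s}+o(1)\le v_k-\varepsilon+o(1).$$

For $J\subset S^c$ with $|J|\le\delta s$, (14) and (15) imply

$$|z_J^k|^2\le\delta s(\lambda_k^2-\varepsilon)+o(s).$$

Thus fewer than $\lfloor\delta s\rfloor$ entries outside $S$ pass the threshold, and their squared length is at most $\delta sv_k$. As $\delta$ is arbitrary, the claims about $\mu^{k+1}_{S^c}$ follow.

The retained entries in $S$ contribute $o(s)$ to the squared error. A discarded entry with $x_i^2>v_k$ satisfies $|x_i|\le C|x_i-z_i^k|$, so these entries also contribute $o(s)$. By the law of large numbers, the remaining entries contribute at most $(R(v_k)+o(1))s$. This proves the claim.

The sequence $E_k$ decreases. By right-continuity, its limit $E^\varepsilon$ satisfies

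$$E^\varepsilon=R(\sigma^2+E^\varepsilon/\alpha+2\varepsilon).$$

As $\varepsilon\downarrow0$, these limits decrease to a fixed point of $\Phi$, which is at most $E_+$. ∎

## V. Conclusion

For large Gaussian systems with i.i.d. signals, state evolution bounds the mean squared error of all polynomial decoders up to a small linear degree. Linear means proportional to the dimension in case (L) and to the sparsity in case (S). Adding exact sub-matrix inversions as in Definition 2.1 does not change the bound, and inversion-free iterations attain it for all but countably many sampling rates. The present argument does not cover nearly square sub-matrices or supports chosen discontinuously from the data. Nor does it give a lower bound that holds with high probability.
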